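# The critical order for finite length of gradient trajectories under sufficient optimality conditions in terms of the usual gradients

Claude

*Autonomous unpublished manuscript*

For problems without constraints, Studniarski's sufficient optimality condition of order $m$, applied to the objective itself, amounts to the inequality $\nabla f(x)\cdot(x-\bar x)\ge\mu|x-\bar x|^m$. It forces nearby gradient trajectories to converge to $\bar x$. We determine how large $m$ may be if these trajectories are to have finite length. For functions of Hölder smoothness $s\ge1$ on $R^n$, $n\ge 2$, the critical order is

$$m^*=\max\Big\{s+2,\ 1+\frac{ns}{n-1}\Big\}.$$

The length is finite if $m<m^*$, and we construct examples of infinite length for all $m>m^*$. The examples also cover $m=m^*$, except when $s=n-1\ge4$; this borderline case is left undecided. In particular, for Lipschitzian functions the second-order condition guarantees finite length, while no condition of order three or more does so, even for $C^1$ functions.

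AMS subject classification. Primary: 90C30. Secondary: 49J52, 26B35.

KEY WORDS: higher-order sufficient conditions, gradient trajectories, Lipschitzian functions, near-critical values.

## 1. Introduction

Studniarski [11, Theorem 3.4] obtained sufficient optimality conditions of every order $m\ge2$ for Lipschitzian problems, using only the usual gradients. The order two corresponds to the setting of Chaney [3]. Let the point under examination be $0$. If there are no constraints and the auxiliary function of [11] is the objective $f$ itself, the assumption is equivalent (Lemma 2.1) to the existence of $\mu>0$ such that

$$\nabla f(x)\cdot x\ge\mu|x|^m\quad\text{for all $x$ near $0$ at which $f$ is differentiable.}\tag{$G_m$}$$

The conclusion drawn in [11] is that $f$ has growth of order $m$ and that the minimum point is stable under small uniform perturbations.

Condition $(G_m)$ contains more information than this. It makes the distance from $0$ decrease along gradient trajectories, and all trajectories starting near $0$ converge to $0$. One may therefore hope to improve the conclusion to convergence along curves of finite length, as holds for convex and for analytic functions. This paper shows how far such an improvement is possible.

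Finite length is known under several other assumptions. One is quasiconvexity (Manselli and Pucci [9], Daniilidis et al. [5]). Another is the Kurdyka–Łojasiewicz inequality (Kurdyka [8], Bolte et al. [2]). A third is linear convergence together with a Lipschitzian gradient (Gupta, Balakrishnan and Ramdas [7]), which covers $(G_2)$ in the class $C^{1,1}$.

Condition $(G_m)$ does not imply quasiconvexity. It does give $|\nabla f(x)|\ge\mu|x|^{m-1}$, but the Łojasiewicz exponent read off from this estimate is less than one only for $m<2$ in the Lipschitzian class, and for $m<3$ in the class $C^{1,1}$. The critical orders turn out to be $3$ in the first class, and $4$ or $5$ in the second, according to the dimension. On the negative side, smooth functions with spiralling trajectories are well known (see [1], [6]). The difficulty here is to make trajectories long while keeping both $(G_m)$ and the prescribed smoothness. We know of no earlier determination of the critical order.

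The main result is stated in § 2. The upper estimate is proved in § 3. It rests on Yomdin's theorem on near-critical values of polynomials [13], and on the principle of [2], [8] that such values control length. The new step is an improved bound for near-critical values along a curve whose distance from a point is monotone. The examples are built in § 4. They stack, in thin spherical layers, a quantitative version of Whitney's function that is nonconstant on an arc of critical points [12].

We use the following notation. Throughout, $n\ge2$ and $d:=n-1$. The closed ball with centre $x$ and radius $r$ is $B(x,r)$, and $|Y|$ is the Lebesgue outer measure of a set $Y\subset R$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Given $s\ge1$, write $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$, and let $\Lambda^s:=C^{k,\alpha}$. Thus $\Lambda^1$ is the Lipschitzian class and $\Lambda^2=C^{1,1}$. The norm $\|u\|_s$ is the sum of the suprema of the derivatives of $u$ of orders $0,\dots,k$ and the $\alpha$-Hölder constant of $D^ku$.

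Clarke's generalized gradient $\partial f(x)$ is the convex hull of the limits of usual gradients at points tending to $x$ [4, Theorem 2.5.1]. A *gradient trajectory* of $f$ is a locally absolutely continuous curve $\gamma:[0,+\infty[\to R^n$ such that, for almost all $t$,

$$\gamma'(t)\in-\partial f(\gamma(t)),\qquad (f\circ\gamma)'(t)=-|\gamma'(t)|^2.\tag{1.1}$$

Every such curve satisfying $\gamma'=-\nabla f(\gamma)$ almost everywhere, with the usual gradient, fulfils (1.1). For $f\in C^1$ there are no others. We denote by $\ell_\gamma(r)$ the length of the part of $\gamma$ lying in the shell $\{r\le|x|\le2r\}$.

## 2. The main result

We first relate $(G_m)$ to [11]. A sequence $x_i\to0$ *converges in the direction* $e$ if $x_i/|x_i|\to e$. A unit vector $e$ belongs to Chaney's cone $L(f,0)$ if there are $x_i\to0$ in the direction $e$ and $v_i\in\partial f(x_i)$ with $v_i\to v$ and $v\cdot e\le0$. Without constraints, and with auxiliary function $f$, the assumption of [11, Theorem 3.4] reads

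$$\limsup\nabla f(x_i)\cdot x_i/|x_i|^m>\mu\tag{2.1}$$

for every sequence of points of differentiability converging to $0$ in a direction from $L(f,0)$.

LEMMA 2.1. *Let $f$ be Lipschitzian near $0$, and let $m\ge2$. The above assumption holds for some $\mu>0$ if and only if $(G_m)$ holds for some $\mu>0$.*

Proof. Condition $(G_m)$ gives (2.1) with $\mu/2$ in place of $\mu$. Conversely, if $(G_m)$ fails for a given $\mu$, there are $x_i\to0$ with $\nabla f(x_i)\cdot x_i<\mu|x_i|^m$. Passing to a subsequence, we may assume that $x_i\to 0$ in a direction $e$ and that $\nabla f(x_i)\to v$. Then $v\cdot e\le0$. Hence $e\in L(f,0)$, and (2.1) fails. ■

From now on $m\ge1$ is any real number. Define

$$\kappa:=\max\Big\{2,\,1+\frac sd\Big\},\qquad m^*:=s+\kappa,\qquad\theta:=\frac{m^*-m}{\kappa}.$$

Put $\nu:=(n-2)/2$ if $s=n-1$, and $\nu:=0$ otherwise.

THEOREM 2.2. *Let $n\ge2$, $s\ge1$ and $m>s$.*

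(a) *Suppose that $f$ is of class $\Lambda^s$ near $0$ and satisfies $(G_m)$. There is $R>0$ such that every gradient trajectory $\gamma$ starting in $B(0,R)$ converges to $0$ and, for each $\eta>0$,*

$$\ell_\gamma(r)\le Cr^{\theta-\eta}\qquad(0<r\le R),$$

*where $C$ does not depend on $\gamma$ or $r$.*

(b) *There exists a function $f$ of class $\Lambda^s$ on $B(0,1)$ with the following properties. It is $C^\infty$ outside $0$, it is $C^s$ if $s$ is an integer, and $\nabla f(x)\cdot x\ge|x|^m$ for all $x$. Moreover, it has a gradient trajectory $\gamma$ converging to $0$ such that*

$$\ell_\gamma(2^{-j})\ge\frac{c\,2^{-j\theta}}{j^{\nu}\log j}\qquad\text{for all large } j.$$

COROLLARY 2.3. *Let $n\ge2$, $s\ge1$ and $m\ge1$.*

(i) *If $m<m^*$, and $f\in\Lambda^s$ satisfies $(G_m)$, then the gradient trajectories starting near $0$ have uniformly bounded length.*

(ii) *Suppose that $m>m^*$, or that $m=m^*$ and we are not in the case $s=n-1\ge4$. Then some $f\in\Lambda^s$ satisfying $(G_m)$ has a gradient trajectory of infinite length converging to $0$. For integer $s$, one can take $f\in C^s$.*

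Proof. In (i) we may assume $m>s$, since $(G_m)$ implies $(G_{m'})$ for $m'>m$. Then $\theta>0$, and we sum the estimate in (a) over dyadic shells. In (ii), either $\theta<0$, or $\theta=0$ and $\nu\le1$. In both cases the lower bounds in (b) have an infinite sum. ■

REMARKS 2.4. (a) For the most common classes, the corollary gives a complete answer:

| class of $f$ | dimension | $(G_m)$ guarantees finite length if and only if |
|---|---|---|
| Lipschitzian, or $C^1$ | $n\ge2$ | $m<3$ |
| $C^{1,1}$, or $C^2$ | $n=2$ | $m<5$ |
| $C^{1,1}$, or $C^2$ | $n\ge3$ | $m<4$ |
| $C^l$, $l\ge1$ | $n=2$ | $m<2l+1$ |

For $C^\infty$ functions, every order $m$ guarantees finite length.

(b) By the first row, the conclusion of [11, Theorem 3.4] can be improved to finite length for $m=2$ in the unconstrained setting of Lemma 2.1. It cannot be so improved for any of the higher orders treated there. The Kurdyka–Łojasiewicz inequality implies finite length, so the examples in Corollary 2.3 (ii) violate it.

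(c) Theorem 2.2 identifies the exponent $\theta$ in all cases. Only when $s=n-1\ge4$ and $m=n+1$ does the factor $j^{-\nu}$ prevent us from deciding whether the total length can be infinite.

## 3. The upper estimate

Let $f$ be as in Theorem 2.2 (a). Choose $R<1/2$ so that the assumptions hold on an open ball containing $[-2R,2R]^n$. By Clarke's formula, $v\cdot x\ge\mu|x|^m$ for all $x$ in that ball and all $v\in\partial f(x)$. A trajectory starting in $B(0,R)$ therefore satisfies

$$|\gamma|'\le-\mu|\gamma|^{m-1}$$

almost everywhere while $\gamma\ne0$, and it stays at $0$ if it gets there. Hence it converges to $0$, and it spends time at most $r^{2-m}/\mu$ in the shell $\{r\le|x|\le2r\}$.

If $s=1$, then (1.1) shows that the integral of $|\gamma'|^2$ over this time is at most $Cr$. The Cauchy–Schwarz inequality gives $\ell_\gamma(r)\le Cr^{(3-m)/2}=Cr^\theta$, as required.

Assume now that $s>1$. We use the following result of Yomdin [13]; see also [14].

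THEOREM 3.1 (*Yomdin*). *Let $P$ be a polynomial of degree at most $k$ on $R^n$, and let $v,\rho>0$. The set $\{P(y)\mid y\in B(y_0,\rho),\ |\nabla P(y)|\le v\}$ can be covered by $C$ intervals of length $Cv\rho$, where $C$ depends only on $n$ and $k$.*

Fix $\gamma$ and $r\le R$. Let $H>0$ be a Hölder constant of $D^kf$, and put

$$F(y):=\frac{f(ry)}{Hr^s},\qquad y(t):=\frac1r\,\gamma\Big(\frac{r^{2-s}t}{H}\Big).$$

On $Q_0:=[-2,2]^n$, the Hölder constant of $D^kF$ is at most $1$, and $|\nabla F|\le Cr^{1-s}$. We have $y'=-\nabla F(y)$. Restrict $t$ to the compact interval on which $1\le|y(t)|\le2$; we may assume that it is nondegenerate. Its length $T$ satisfies

$$T\le Cr^{s-m}.\tag{3.1}$$

Both $|y(t)|$ and $F(y(t))$ are strictly decreasing on this interval. Define

$$Y(v):=\{F(y(t))\mid |y'(t)|\le v\}.$$

LEMMA 3.2. *There is $C_1=C_1(n,s)$ such that, for every cube $Q\subset Q_0$ of side $\rho$ and every $v>0$, the set $F(Q\cap\{|\nabla F|\le v\})$ can be covered by $C_1$ intervals of length $C_1(\rho^s+v\rho)$.*

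Proof. Let $P$ be the Taylor polynomial of $F$ of degree $k$ at the centre of $Q$. On $Q$ we have $|F-P|\le C\rho^s$ and $|\nabla F-\nabla P|\le C\rho^{s-1}$. Apply Theorem 3.1 with $v+C\rho^{s-1}$ in place of $v$, and enlarge the intervals by $C\rho^s$. ■

Taking $Q=Q_0$, we obtain

$$|Y(v)|\le C(1+v).\tag{3.2}$$

Summing Lemma 3.2 over all cubes of side about $v^{1/(s-1)}$ gives Yomdin's bound $|Y(v)|\le Cv^{1-d/(s-1)}$ for $v\le1$. This is not enough to reach $m^*$. The monotonicity of $|y(t)|$ allows us to discard most of the cubes.

LEMMA 3.3. *If $s>d$, then for every $\eta>0$ there is $C=C(n,s,\eta)$ such that*

$$|Y(v)|\le Cv^{1-d/s-\eta}\qquad(0<v\le1).$$

Proof. Let $K\ge2$ be a power of two, to be fixed below. Put

$$w:=v^{1/(s-1)},\qquad p:=w^{1-d/s},\qquad E:=2C_1Kp^{s-1}.$$

Then $w\le p\le1$, $p^s=w^{s-d}$ and $p^{s-1}=v^{1-d/s}$.

Let $J$ be the interval of values of $F(y(t))$. Define an increasing function $\varphi:J\to[1,2]$ by $\varphi(F(y(t)))=|y(t)|$. Let $X$ be the set of those $u\in J$ for which some $u'\in J$ satisfies $|\varphi(u)-\varphi(u')|>|u-u'|/E$.

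The set $X$ is covered by intervals, each shorter than $E$ times the increment of $\varphi$ over it. By Vitali's covering lemma, there is a disjoint subfamily whose fivefold enlargements cover $X$. The total increment of $\varphi$ is at most $1$, and so $|X|\le5E$.

Now let

$$Z:=\{y(t)\mid |y'(t)|\le v,\ F(y(t))\notin X\}.$$

Then $Y(v)\subset X\cup F(Z)$, and

$$\big||z|-|z'|\big|\le|F(z)-F(z')|/E\qquad\text{for all } z,z'\in Z.\tag{3.3}$$

Consider a cube $Q\subset Q_0$ of side $\rho\in[w,p]$. Since $v\rho\le\rho^s$, Lemma 3.2 covers $F(Z\cap Q)$ by $C_1$ intervals of length $2C_1\rho^s$. By (3.3), the set $Z\cap Q$ lies in $C_1$ spherical shells centred at $0$, each of thickness at most $2C_1\rho^s/E\le\rho/K$.

Divide $Q$ into $K^n$ equal cubes. Any sphere meets $Q$ in a set of area at most $C\rho^d$. Comparing volumes, we see that each of our shells meets at most $CK^d$ of the small cubes. Thus $Z\cap Q$ meets at most $C_2K^d$ of them, where $C_2$ does not depend on $K$. Fix $K$ so that $C_2\le K^{\eta'}$, where $\eta':=\eta(s-1)$.

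Start from the partition of $Q_0$ into dyadic cubes of side $\rho_0\in\,]p/2,p]$. As long as the side is at least $w$, subdivide as above and keep only the cubes meeting $Z$. The final side $\rho_1$ lies in $[w/K,w[$, and the number of final cubes is at most

$$C\rho_0^{-n}(\rho_0/\rho_1)^{d+\eta'}\le Cp^{-1}w^{-d-\eta'}.$$

By Lemma 3.2, each of them contributes at most $Cw^s$ to $|F(Z)|$. Consequently,

$$|Y(v)|\le5E+Cp^{-1}w^{s-d-\eta'}\le Cp^{s-1}w^{-\eta'}=Cv^{1-d/s-\eta}.\qquad■$$

Proof of Theorem 2.2 (a) for $s>1$. For $v$ an integer power of two, let $\lambda(v)$ be the length travelled by $y$ during the set of times $I_v:=\{t\mid v/2<|y'(t)|\le v\}$. The function $F\circ y$ is injective and has derivative $-|y'|^2$. Hence

$$\lambda(v)\le vT,\qquad\lambda(v)\le\frac2v\int_{I_v}|y'|^2\,dt\le\frac{2|Y(v)|}{v}.\tag{3.4}$$

For $v\ge1$, (3.2) gives $\lambda(v)\le C$. At most $C\log(1/r)$ of these terms are nonzero, because $|\nabla F|\le Cr^{1-s}$.

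For $v<1$, we have $\lambda(v)\le\min\{vT,Cv^{-b}\}$. Here $b=1$ is admissible by (3.2). If $s>d$, every $b>d/s$ is admissible by Lemma 3.3. Splitting the sum at $v=T^{-1/(1+b)}$, we get

$$\ell_\gamma(r)=r\sum_v\lambda(v)\le Cr\big(\log(1/r)+T^{b/(1+b)}\big).$$

If $s\le d$, then $b/(1+b)=1/2=1/\kappa$. If $s>d$, then $b/(1+b)$ can be made arbitrarily close to $d/(s+d)=1/\kappa$. The assertion now follows from (3.1), since $m>s$ and $\theta=1-(m-s)/\kappa$. ■

## 4. Construction of the examples

In this section the constants depend only on $n$, $s$ and $m$. We first construct a long path in $Z^d$, then a function on $R^d$ whose gradient follows it, and finally a function on a spherical shell in $R^n$.

For $s>1$ and a positive integer $h$, define

$$N_h:=\begin{cases}3^{h/s}&\text{if } s<d,\\ h\,3^{h/d}&\text{if } s=d,\\ 3^{h/d}&\text{if } s>d.\end{cases}$$

The following path is a Peano curve with gaps inserted.

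LEMMA 4.1. *Let $s>1$. For each $h\ge1$ there is a path of distinct points $z_0,\dots,z_M$ in $Z^d$, with steps of length one, such that $M\asymp3^h$, $|z_i|\le CN_h$ and*

$$|i-i'|\le C|z_i-z_{i'}|^s\qquad\text{for all } i,i'.\tag{4.1}$$

Proof. Put $g_h:=\lceil3^{h/s}\rceil$ and $P_0:=\{0\}$. Suppose that $P_{h-1}$ is a simple polygonal path from $0$ to $a=(a_1,\dots,a_d)$, contained in the box $\prod_j[0,a_j]$. Choose $\iota\in\{1,\dots,d\}$ congruent to $h$ modulo $d$. The path $P_h$ consists of five consecutive pieces:

1. the path $P_{h-1}$;
2. a segment of length $g_h$ in the $\iota$-th coordinate direction;
3. the image of $P_{h-1}$ under $x_\iota\mapsto x_\iota+a_\iota+g_h$ and $x_j\mapsto a_j-x_j$ for $j\ne\iota$;
4. another segment of length $g_h$ in the same direction;
5. the translate of $P_{h-1}$ by $2a_\iota+2g_h$ in that direction.

The path $P_h$ is simple and joins opposite corners of a box in which $a_\iota$ has been replaced by $3a_\iota+2g_h$. Its length satisfies $M_h=3M_{h-1}+2g_h$. Since $s>1$, we have $M_h\asymp3^h$. Each side of its box is at most

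$$C\sum_{l\le h}3^{(h-l)/d}\,3^{l/s}\le CN_h.$$

Let $z_0,\dots,z_M$ be the lattice points of $P_h$ in their order along the path.

For $q\ge d$, put $\delta_q:=3^{(q-d)/s}$. All sides of the boxes of $P_q,P_{q+1},\dots$, and all the numbers $g_l$ with $l>q$, are at least $\delta_q$. We claim that, if $x,x'\in P_h$ and $|x-x'|<\delta_q$, then the arc of $P_h$ between $x$ and $x'$ has length at most $M_q+|x-x'|$.

This is clear for $h\le q$. For $h>q$ we use induction. The five pieces project onto consecutive intervals of the $\iota$-th axis, each of length at least $\delta_q$. Therefore $x$ and $x'$ belong to the same piece or to adjacent pieces. In the first case the claim is trivial or follows from the induction hypothesis.

In the second case, let $x$ lie in a copy of $P_{h-1}$, let $x'$ lie on a segment, and let $z$ be the common endpoint. Then $(x-z)\cdot(x'-z)\le0$, so both $|x-z|$ and $|x'-z|$ are at most $|x-x'|$. The same projection argument, repeated at the levels $h-1,\dots,q+1$, shows that $x$ belongs to the copy of $P_q$ having $z$ as an endpoint. This proves the claim.

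For $i\ne i'$, take the least $q\ge d$ with $\delta_q>|z_i-z_{i'}|$. Then $M_q\le C3^q\le C|z_i-z_{i'}|^s$, and (4.1) follows. ■

Let us say that a family of functions $u$ is *bounded at scale $\sigma$* if the functions $z\mapsto\sigma^{-s}u(\sigma z)$ have $\|\cdot\|_s$-norm at most $C$.

LEMMA 4.2. *Let $s\ge1$. For every large $h$ there are $p\in\,]0,1]$, $\lambda>0$ and a function $W\in C^\infty(R^d)$, constant outside $B(0,1)$, such that:*

(i) *$W\ge0$, and $W$ is bounded at scale $p$;*

(ii) *some gradient trajectory of $W$ contains an arc of length at least $c\lambda$ on which $|\nabla W|\ge cp^s/\lambda$;*

(iii) *the numbers $A_h:=\lambda/p$ and $\beta_h:=p^{s+1}/\lambda^2$ satisfy $A_h\asymp a^h$ and $\beta_h\asymp h^{-2\nu}A_h^{-\kappa}$, for a constant $a>1$.*

Proof. If $s=1$, take $p=3^{-h}$, $\lambda=1$ and $W=pW_*$. Here $W_*\ge0$ is a fixed nonzero smooth function supported in $B(0,1)$. Since $\kappa=2$ and $\nu=0$, all the assertions hold.

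Let $s>1$. Take the path from Lemma 4.1, and put $\sigma:=M^{1/s}$, so that $1\le\sigma\le CN_h$.

We use Whitney's extension theorem [10, Chapter VI, Theorem 4] in the following form. If a function $\phi$ on a closed set satisfies $|\phi|\le1$ and $|\phi(x)-\phi(x')|\le C|x-x'|^s$, then it has an extension with $\|\cdot\|_s$-norm at most $C'$ whose derivatives of orders $1,\dots,k$ vanish on the set. The constant $C'$ does not depend on the set.

By (4.1), this applies to $\phi(z_i/\sigma):=i/M$. After rescaling, and multiplying by a cutoff function at scale $N_h$, we obtain a function $V_0$ which is bounded at scale $\sigma$, vanishes outside $B(0,CN_h)$, and satisfies

$$|V_0(z)-i|\le C|z-z_i|^s\qquad\text{for } z\in B(z_i,3).$$

Let $V_1$ be the convolution of $V_0$ with a fixed mollifier supported in $B(0,1)$. It is smooth and bounded at scale $\sigma$. On $B(z_i,2)$, the function $V_1-i$ and each of its derivatives are bounded independently of $i$ and $h$.

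Next, round off every corner of the path within distance $1/4$ of its vertex, using one fixed smooth pattern. This gives a regular embedded curve $\Gamma:[0,M]\to R^d$ with $|\Gamma(i)-z_i|\le1/4$. Nonconsecutive edges of the path are at distance at least $1$, and only finitely many local configurations occur up to isometry. Hence the normal discs of $\Gamma$ of a fixed small radius are disjoint and form a tube.

Let $U$ be equal to $t$ on the disc through $\Gamma(t)$. This function is smooth, and its derivatives of each positive order are bounded independently of $h$. On $\Gamma$ we have $\nabla U=\Gamma'/|\Gamma'|^2$, so $\nabla U$ is tangent to $\Gamma$ and $|\nabla U|\asymp1$.

Choose a smooth function $\zeta$ supported in the tube, equal to $1$ near $\Gamma([1,M-1])$, whose derivatives of each order are bounded independently of $h$. Put

$$V:=V_1+\zeta(U-V_1).$$

The second term and its derivatives are bounded independently of $h$. Since $\sigma\ge1$, it follows that $V$ is bounded at scale $\sigma$. Near $\Gamma([1,M-1])$ we have $V=U$. Thus this arc, suitably oriented and parametrized, is part of a gradient trajectory of $V$.

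Finally, put

$$w:=c/N_h,\qquad p:=\sigma w,\qquad\lambda:=Mw,\qquad W(u):=w^s\big(V(u/w)-\min V\big).$$

Here $c$ is so small that $p\le1$ and $W$ is constant outside $B(0,1)$. Then (i) holds. So does (ii), because $|\nabla W|\asymp w^{s-1}=p^s/\lambda$ on the rescaled arc.

For (iii), note that $A_h=M^{1-1/s}\asymp(3^{1-1/s})^h$, $\beta_h=p^{s-1}A_h^{-2}$ and $p\asymp3^{h/s}/N_h$. Therefore

$$p^{s-1}\asymp\begin{cases}1&\text{if } s<d,\\ h^{1-d}&\text{if } s=d,\\ A_h^{1-s/d}&\text{if } s>d,\end{cases}$$

which gives the stated formula for $\beta_h$. ■

LEMMA 4.3. *For every sufficiently small $\varepsilon>0$ and every unit vector $e\in R^n$, there is $F\in C^\infty(R^n)$ such that:*

(i) *$F=0$ near $\{|y|\le1\}$, $F$ is constant near $\{|y|\ge2\}$, and $\|F\|_s\le C$;*

(ii) *$\nabla F(y)\cdot y\ge0$ for all $y$;*

(iii) *the gradient trajectory of $F(y)+\varepsilon|y|^m/m$ starting at $2e$ has length at least $c\,\varepsilon^{-1/\kappa}|\log\varepsilon|^{-\nu}$ in the shell $\{1\le|y|\le2\}$.*

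Proof. Apply Lemma 4.2 with the largest $h$ for which $\beta_h\ge\varepsilon$. Then $\beta_h\asymp\varepsilon$ and $h\asymp|\log\varepsilon|$. Since $\kappa=2$ whenever $\nu\ne0$, we get

$$\lambda/p=A_h\asymp\varepsilon^{-1/\kappa}|\log\varepsilon|^{-\nu}.\tag{4.2}$$

Transfer $W$ to the unit sphere of $R^n$ by stereographic projection; the resulting function is constant near the pole. The projection is conformal, with factor bounded above and below on $B(0,1)$. Hence Lemma 4.2 (ii) remains true for the gradient on the sphere. By a rotation, the arc in that assertion can be made to start at any prescribed point.

Consider the layers

$$1+ip\le|y|\le1+(i+1)p,\qquad0\le i<\lfloor1/p\rfloor.$$

To the $i$-th layer we assign a rotated copy $W_i$ of $W$, to be chosen below. Let $\chi_1,\chi_2$ be fixed smooth nondecreasing functions which rise from $0$ to $1$ on $[1/8,1/4]$ and on $[3/4,7/8]$, respectively. Put $D:=\max W\le Cp^s$. Writing $y=\rho\omega$ with $|\omega|=1$, define

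$$F_i(y):=\chi_1(\xi)\,W_i(\omega)+\chi_2(\xi)\big(D-W_i(\omega)\big),\qquad\xi:=\frac{\rho-1-ip}{p},$$

and $F:=\sum_iF_i$. The function $F_i$ equals $0$ on the inner side of its layer and $D$ on the outer side. It is nondecreasing in $\rho$, because $0\le W_i\le D$. This proves (ii).

Since $p\le1$, the chain and product rules show that $F_i$ is bounded at scale $p$. Thus $|D^lF_i|\le Cp^{s-l}$ for $l\le k$, and the Hölder constant of $D^kF_i$ is at most $C$. The gradients of the $F_i$ are supported in the interiors of different layers, and $0\le F\le D/p\le C$. This proves (i).

In the $i$-th layer, the trajectory in (iii) satisfies

$$\rho'=-\varepsilon\rho^{m-1}-\partial_\rho F,\qquad\omega'=-\rho^{-2}(\chi_1-\chi_2)(\xi)\,\nabla W_i(\omega),$$

where the last gradient is taken on the sphere. In particular, $\rho'\le-\varepsilon$, so the trajectory crosses all the layers in turn. Since $\chi_1\ge\chi_2$, the point $\omega$ moves forward along a gradient trajectory of $W_i$.

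The motion before entry into the $i$-th layer does not depend on $W_i$ or on the copies in the layers inside it. We may therefore choose the rotations successively, beginning with the outermost layer, so that the arc from Lemma 4.2 (ii) starts at the value of $\omega$ on entry.

For $1/4\le\xi\le3/4$ we have $\chi_1-\chi_2=1$ and $\partial_\rho F=0$. Crossing this part of the layer takes time at least

$$cp/\varepsilon\ge cp/\beta_h=c\lambda^2/p^s.$$

During this time, $|\omega'|\ge cp^s/\lambda$ for as long as $\omega$ remains on the arc. Whether or not it reaches the end of the arc, $\omega$ thus travels a distance at least $c\lambda$ in the layer. There are at least $1/(2p)$ layers, and so (iii) follows from (4.2). ■

Proof of Theorem 2.2 (b). For $j\ge j_0$, where $j_0$ is large, put

$$r_j:=2^{-j},\qquad\tau_j:=1/\log j,\qquad\varepsilon_j:=r_j^{m-s}/\tau_j.$$

Since $m>s$, we have $\varepsilon_j\to0$. Let $F^{(j)}$ be given by Lemma 4.3 for $\varepsilon_j$ and a unit vector $e_j$. Define

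$$f(x):=\frac{|x|^m}{m}+G(x),\qquad G(x):=\sum_{j\ge j_0}\tau_jr_j^s\,F^{(j)}(x/r_j).$$

On the shell $\{r_j\le|x|\le2r_j\}$, the terms with index less than $j$ vanish. Those with index greater than $j$ are constants with sum at most $C\tau_jr_j^s$. Hence $G$ is smooth outside $0$, and on this shell

$$|D^lG(x)|\le C\tau_j|x|^{s-l}\qquad\text{for all integers } 0\le l\le s.\tag{4.3}$$

The Hölder constant of $D^kG$ on each shell is at most $C$, and the derivatives of $G$ of positive order vanish near the boundary spheres. Together with (4.3), this shows that $G\in\Lambda^s$. If $s$ is an integer, then (4.3) and $\tau_j\to0$ show that $G\in C^s$. The function $|x|^m$ has the same regularity on $B(0,1)$, as $m>s$. By Lemma 4.3 (ii), we have $\nabla f(x)\cdot x\ge|x|^m$.

For $1\le|y|\le2$,

$$f(r_jy)=\text{const}+\tau_jr_j^s\big(F^{(j)}(y)+\varepsilon_j|y|^m/m\big).$$

Thus, up to dilation and change of time, the trajectories of $f$ in the $j$-th shell are those considered in Lemma 4.3. Start $\gamma$ at $2r_{j_0}e_{j_0}$, and choose $e_{j_0+1},e_{j_0+2},\dots$ successively so that $\gamma$ enters the $j$-th shell at $2r_je_j$. This is possible because the choice of $e_j$ does not affect $\nabla f$ on $\{|x|\ge2r_j\}$. The trajectory converges to $0$, and

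$$\ell_\gamma(r_j)\ge c\,r_j\,\varepsilon_j^{-1/\kappa}|\log\varepsilon_j|^{-\nu}\ge c\,r_j^{\theta}\,\tau_j^{1/\kappa}j^{-\nu}\ge\frac{c\,2^{-j\theta}}{j^\nu\log j}.\qquad■$$

## References

[1] ABSIL P.-A., MAHONY R., ANDREWS B. Convergence of the Iterates of Descent Methods for Analytic Cost Functions. *SIAM J. Optim.* **16** (2005), 531-547.

[2] BOLTE J., DANIILIDIS A., LEY O., MAZET L. Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity. *Trans. Amer. Math. Soc.* **362** (2010), 3319-3363.

[3] CHANEY R.W. A General Sufficiency Theorem for Nonsmooth Nonlinear Programming. *Trans. Amer. Math. Soc.* **276** (1983), 235-245.

[4] CLARKE F.H. Optimization and Nonsmooth Analysis. New York, J. Wiley, 1983.

[5] DANIILIDIS A., DAVID G., DURAND-CARTAGENA E., LEMENANT A. Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications. *J. Geom. Anal.* **25** (2015), 1211-1239.

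[6] GRUEN F. Non-Sufficiency of Smoothness in the Gradient Conjecture. arXiv:2408.10582 (2024).

[7] GUPTA C., BALAKRISHNAN S., RAMDAS A. Path Length Bounds for Gradient Descent and Flow. *J. Mach. Learn. Res.* **22** (2021); arXiv:1908.01089.

[8] KURDYKA K. On Gradients of Functions Definable in O-minimal Structures. *Ann. Inst. Fourier* **48** (1998), 769-783.

[9] MANSELLI P., PUCCI C. Maximum Length of Steepest Descent Curves for Quasi-Convex Functions. *Geom. Dedicata* **38** (1991), 211-227.

[10] STEIN E.M. Singular Integrals and Differentiability Properties of Functions. Princeton, Princeton University Press, 1970.

[11] STUDNIARSKI M. Sufficient Optimality Conditions in Terms of the Usual Gradients for Nondifferentiable Programming Problems. *Control and Cybernetics* **18** (1989), No. 1.

[12] WHITNEY H. A Function Not Constant on a Connected Set of Critical Points. *Duke Math. J.* **1** (1935), 514-517.

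[13] YOMDIN Y. The Geometry of Critical and Near-Critical Values of Differentiable Mappings. *Math. Ann.* **264** (1983), 495-515.

[14] YOMDIN Y., COMTE G. Tame Geometry with Application in Smooth Analysis. *Lect. Notes Math.* **1834**. Berlin, Springer, 2004.
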